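# SPEED VERSUS WORST-CASE MISADJUSTMENT WITH DEPENDENT NOISE AND BOUNDED DYNAMIC RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nascimento showed that the NLMS algorithm may remain biased at arbitrarily small step-sizes when the noise is uncorrelated with, but dependent on, the regressor. We determine how much of the resulting loss can be avoided, in the worst case over stationary uniform-mixing data with $1\le\|\boldsymbol x_k\|^2\le\kappa$.

Consider all causal filters, linear or not, that track at least as fast as a first-order recursion with pole $1-\beta$, where $0<\beta<1-1/\kappa$. Their smallest worst-case misadjustment is exactly $\beta\kappa/(1+\mu_*-\beta)$, where $\mu_*>0$ solves $\mu_*^2=\beta(\kappa-1)(1-\mu_*)$. NLMS attains this value with an explicit step-size and regularization constant. We also find the exact worst case of NLMS for every step-size in $(0,2)$. Finally, with two or more taps, no scale-invariant finite-window filter with decoupled taps has worst-case misadjustment below $(\kappa-1)^2/(4\kappa)$, however slowly it adapts.

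## 1. INTRODUCTION

The analysis in [5] describes the normalized LMS algorithm (NLMS) for a given data process and a small step-size. It finds an excess mean-square error (MSE) that slow adaptation does not remove. We ask how large the excess MSE can be at an arbitrary step-size, and whether another filter of the same speed can do better. This section sets up these questions and compares our answers with earlier work.

### 1.1. Worst-case misadjustment and tracking speed

Fix $M\ge1$ and $\kappa>1$. We call a process $\{\boldsymbol x_k\in\mathbb R^M,\ y(k)\in\mathbb R\}$ *admissible* if:

- it is zero-mean, stationary and uniform-mixing, with finite variances;
- $R=\mathrm E\,\boldsymbol x_k\boldsymbol x_k^T$ is invertible, and $1\le\|\boldsymbol x_k\|^2\le\kappa$;
- the noise $v(k)=y(k)-\boldsymbol w_*^T\boldsymbol x_k$ of the Wiener filter $\boldsymbol w_*=R^{-1}\mathrm E\,y(k)\boldsymbol x_k$ has variance $\sigma_v^2>0$.

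The lower limit 1 fixes the unit of power, so $\kappa$ is the dynamic range. As in [5], $v(k)$ may depend on the regressors. We place no bound on the mixing time.

A *filter* is any rule that computes $\boldsymbol w_k$ from the data at times $0,\dots,k-1$. It may have unlimited memory. With $e(k)=y(k)-\boldsymbol w_k^T\boldsymbol x_k$, its misadjustment is

$$\mathcal M\triangleq\limsup_{n\to\infty}\frac1{n\sigma_v^2}\sum_{k<n}\mathrm E\,e^2(k)-1 .$$

We write $\mathcal M_{\max}$ for the supremum of $\mathcal M$ over admissible processes. NLMS is the filter

$$\boldsymbol w_{k+1}=\boldsymbol w_k+\frac{\mu}{a+\|\boldsymbol x_k\|^2}\,e(k)\boldsymbol x_k,\qquad 0<\mu<2,\quad a\ge0. \tag{1}$$

For an example, essentially that of [6], let $M=1$ and let $(x_k,y(k))$ be iid and uniform on $\pm(1,1)$ and $\pm(\sqrt\kappa,-\sqrt\kappa)$. Then $w_*=-(\kappa-1)/(\kappa+1)$, whereas (1) with $a=0$ gives $\mathrm E\,w_k\to0$. This bias alone causes a misadjustment of

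$$\mathcal M_0\triangleq\frac{(\kappa-1)^2}{4\kappa}. \tag{2}$$

LMS with a very small step avoids this loss, but it hardly adapts when the input is weak. A fair comparison must therefore fix the speed.

Call the times $k_0,\dots,k$ a *run* if $\boldsymbol x_j=\xi_j\boldsymbol u$ at these times, for a single unit vector $\boldsymbol u$. Then $d_j=y(j)/\xi_j$ is the coefficient along $\boldsymbol u$ of a noiseless, time-varying plant that would produce the data.

**Definition.** A filter has *speed* $\beta$ if there are numbers $\omega_n\to0$ such that, on every data record with $1\le\|\boldsymbol x_j\|^2\le\kappa$ and for every run,

$$|d_k-\boldsymbol u^T\boldsymbol w_{k+1}|\le\sum_{j=k_0+1}^{k}(1-\beta)^{k+1-j}|d_j-d_{j-1}|+\omega_{k-k_0}\Big(1+|\boldsymbol u^T\boldsymbol w_{k_0}|+\max_{j\le k}|y(j)|\Big). \tag{3}$$

Thus changes of the plant are absorbed at rate $1-\beta$. The transient may decay arbitrarily slowly, and nothing is required in directions that are not being excited.

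In particular, a filter has speed $\beta$ if it contracts the a posteriori error:

$$|y(k)-\boldsymbol w_{k+1}^T\boldsymbol x_k|\le(1-\beta)|e(k)|. \tag{4}$$

Indeed, on a run, (4) gives

$$|d_j-\boldsymbol u^T\boldsymbol w_{j+1}|\le(1-\beta)\big(|d_j-d_{j-1}|+|d_{j-1}-\boldsymbol u^T\boldsymbol w_j|\big),$$

and iteration yields (3) with $\omega_n=(1-\beta)^n$. Condition (4) covers variable-step, proportionate and Newton-type rules whose normalized step stays in $[\beta,2-\beta]$.

### 1.2. Comparison with previous results

The proportionality between speed and misadjustment is classical for LMS with independent data [9]. Rules for choosing $a$ from the signal-to-noise ratio are given in [1].

The bias described in [5] also appears for stochastic Polyak steps [6] and block Kaczmarz methods [3], in both cases with independent sampling. In [3], the residual of the mean limit is bounded through the condition number of a weight matrix. The number $1+\mathcal M_0$ is the Kantorovich constant, long known as the cost of using wrong weights in least squares [8].

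The closest worst-case results are the energy bounds of [2, 4, 7], and our upper bound uses their energy relation. For normalized updates, these works bound weighted or a posteriori errors. When $a=0$, the gain for the normalized error is $4/(2-\mu)^2$, which gives $1+\mathcal M_{\max}\le4\kappa/(2-\mu)^2$. Theorem 1 replaces this estimate with the exact value, for all $\mu$ and $a$ in (1).

Our main result, Theorem 2, is an exact lower bound for *all* filters of a given speed $\beta<1-1/\kappa$. Theorem 3 shows that the loss (2) persists for scale-invariant finite-window filters with two or more decoupled taps. To our knowledge, these three results are new.

## 2. WORST-CASE LIMITS WITH DEPENDENT NOISE

### 2.1. Block processes

Our examples are built by concatenating finite strings of pairs $(\boldsymbol x,y)$, called *blocks*.

**Lemma 1.** *Let the blocks be iid and take finitely many values, and let their possible lengths $\ell$ have greatest common divisor 1. Their concatenation has a stationary uniform-mixing version, in which, for any function $g$,*

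$$\mathrm E\,g(\boldsymbol x_k,y(k))=\frac1{\mathrm E\,\ell}\,\mathrm E\sum_{\text{block}}g(\boldsymbol x,y).$$

*Suppose that, on each block starting at a time $k\ge0$, the expected error energy given the earlier data is at least $C$. Then $\liminf_n\frac1n\sum_{k<n}\mathrm E\,e^2(k)\ge C/\mathrm E\,\ell$.*

**Proof:** The pair (current block, position in it) is a finite, irreducible, aperiodic Markov chain, with stationary probabilities $\Pr(\text{block})/\mathrm E\,\ell$. Such a chain converges geometrically from every state, so it is uniform-mixing. A block starts at a given time with probability $1/\mathrm E\,\ell$, and is then independent of the past. The last claim follows by summing over the starting times $0,\dots,n-\max\ell$. ♢

A *profile* is a finite, possibly random, list of pairs $(s_j,d_j)$ with levels $s_j\in\{1,\kappa\}$. To turn it into a block, draw independently a fair sign $\delta$ and a vector $\boldsymbol u$ uniform on the $2M$ signed coordinate vectors. Then set

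$$\boldsymbol x_j=\sqrt{s_j}\,\boldsymbol u,\qquad y(j)=\delta\sqrt{s_j}\,d_j. \tag{5}$$

The resulting process has zero mean, $R\propto I$ and $\boldsymbol w_*=\boldsymbol 0$. It is admissible if the lengths satisfy Lemma 1 and the $d_j$ do not all vanish. In that case,

$$1+\mathcal M\ge\frac{C}{\mathrm E\sum_js_jd_j^2}. \tag{6}$$

### 2.2. Overview, and the worst case of NLMS

The argument has three steps:

1. Write the energy balance of NLMS as a sum of squares, and find data for which the squares vanish.
2. Identify a tuning whose worst case ends with a single strong sample. Making the time of that sample unpredictable gives a process that is hard for every filter of the same speed.
3. Construct two processes that a scale-invariant finite-window filter with decoupled taps cannot tell apart.

Put $A=a+1$, $B=a+\kappa$, and

$$c_1=\frac{2-\mu}{A+B},\quad c_2=\frac{2B-\mu\kappa}{2B^2},\quad c=\max\{c_1,c_2\},\quad\theta=2B-\mu\kappa-cB^2 .$$

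If $c=c_1$, then $\theta=cAB+\mu a$. If $c=c_2$, then $\theta=cB^2$. In both cases $\theta>0$.

**Theorem 1 (Worst case of NLMS).** *For every $M\ge1$, $0<\mu<2$ and $a\ge0$, NLMS satisfies*

$$1+\mathcal M_{\max}=\frac1{c\,\theta}.$$

*In particular, for $a=0$,*

$$1+\mathcal M_{\max}=\frac{(\kappa+1)^2}{\kappa(2-\mu)^2}. \tag{7}$$

**Proof:** *Upper bound.* Write $\tilde{\boldsymbol w}_k=\boldsymbol w_*-\boldsymbol w_k$ and

$$z=a+\|\boldsymbol x_k\|^2,\qquad m=\frac{\mu(z-a)}z,\qquad t=\frac\theta z .$$

Since $\boldsymbol x_k^T\tilde{\boldsymbol w}_k=e-v$, recursion (1) gives

$$\|\tilde{\boldsymbol w}_{k+1}\|^2-\|\tilde{\boldsymbol w}_k\|^2=\frac\mu z\big(2ev-(2-m)e^2\big).$$

Completing the square, we obtain

$$v^2-c\theta e^2-\frac\theta\mu\big(\|\tilde{\boldsymbol w}_{k+1}\|^2-\|\tilde{\boldsymbol w}_k\|^2\big)=(v-te)^2+\psi(z)e^2, \tag{8}$$

where

$$\psi(z)=t(2-m-t)-c\theta=\frac\theta{z^2}(B-z)\big(c(B+z)-(2-\mu)\big).$$

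Because $c\ge c_1$, we have $\psi\ge0$ on $[A,B]$. Summing (8) gives, on every record,

$$c\theta\sum_{k<n}e^2(k)\le\sum_{k<n}v^2(k)+\frac\theta\mu\|\tilde{\boldsymbol w}_0\|^2 .$$

This proves the upper bound. Note that (8) holds with any fixed vector in place of $\boldsymbol w_*$.

*Lower bound.* On a deterministic profile, scalar NLMS reads

$$\epsilon_j=d_j-h_j,\qquad h_{j+1}=h_j+m\epsilon_j, \tag{9}$$

with $m$ evaluated at $z=a+s_j$.

Append the pair $(1,0)$ to the profile with probability $1/2$, so that Lemma 1 applies, and form the blocks (5). By linearity, the error on a block is $\delta\sqrt{s_j}\,\epsilon_j$, computed from a zero initial weight, plus a term that does not depend on $\delta$. Averaging over $\delta$ shows that $C=\sum s_j\epsilon_j^2$ is valid in (6). It therefore suffices to find profiles whose zero-state ratio $\sum s_j\epsilon_j^2/\sum s_jd_j^2$ tends to $1/(c\theta)$.

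If $c_2\ge c_1$, take a long profile with $s_j=\kappa$ and $d_j=(-1)^j$. Then $|\epsilon_j|\to2/(2-m)$, and $c\theta=(1-m/2)^2$, as required.

If $c_1>c_2$, then $\psi(A)=\psi(B)=0$, so $2-m-t=cz$ at both endpoints. For $z\in\{A,B\}$, put $P_z=t-1$ and $Q_z=t-1+m$. Then

$$Q_z^2-P_z^2=\frac mz(\theta-cz^2).$$

We have $\theta-cA^2=cA(B-A)+\mu a>0$ and $\theta-cB^2=2B^2(c_2-c_1)<0$. Hence $|P_A|<|Q_A|$ and $|Q_B|<|P_B|$. Set $h_0=1$ and

$$\begin{aligned}
j<0:&\quad s_j=1,&h_j&=(P_A/Q_A)^{-j},&\epsilon_j&=h_{j+1}/Q_A,\\
j\ge0:&\quad s_j=\kappa,&h_j&=(Q_B/P_B)^{j},&\epsilon_j&=h_j/P_B,
\end{aligned}$$

with $d_j=t\epsilon_j$. At each step $h_j=P_z\epsilon_j$ and $h_{j+1}=Q_z\epsilon_j$, so (9) holds. With reference vector $\boldsymbol 0$, the right side of (8) vanishes. Since $h_j$ decays geometrically in both directions, summing (8) over all $j$ gives

$$\sum s_jd_j^2=c\theta\sum s_j\epsilon_j^2>0 .$$

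Finally, keep only $-N\le j<N$ and start from weight 0 instead of $h_{-N}$. As $|1-m|<1$ at both levels, the errors change by a sequence of energy $O(h_{-N}^2)$. Let $N\to\infty$. ♢

### 2.3. The best filter of a given speed

**Theorem 2 (Minimax misadjustment).** *Let $M\ge1$ and $0<\beta<1-1/\kappa$. Let $\mu_*$ be the positive root of*

$$\mu_*^2=\beta(\kappa-1)(1-\mu_*). \tag{10}$$

*Every filter of speed $\beta$ satisfies*

$$\mathcal M_{\max}\ \ge\ \mathcal M_*\triangleq\frac{\beta\kappa}{1+\mu_*-\beta}. \tag{11}$$

*NLMS with $\mu=\mu_*$ and $a=a_*\triangleq\mu_*/\beta-1$ has speed $\beta$ and attains equality. Moreover, $\beta\kappa/2<\mathcal M_*<\beta\kappa$.*

**Proof:** The function $\mu^2-\beta(\kappa-1)(1-\mu)$ increases for $\mu>0$, is negative at $\beta$, and is positive at 1. Thus $\beta<\mu_*<1$, which gives $a_*>0$ and the last claim. From now on write $\mu=\mu_*$, and put

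$$r=1-\beta/\mu\in(0,1),\qquad\zeta=\beta\kappa(1-\mu).$$

By (10), $\zeta=\mu^2+\beta(1-\mu)$. Therefore

$$1-\zeta=(1-\mu)(1+\mu r),\qquad1+\mathcal M_*=\frac1{1-\zeta}. \tag{12}$$

*NLMS attains the bound.* For $s\in[1,\kappa]$, the normalized step $\mu s/(a_*+s)$ lies in $[\beta,1)$, so (4) holds. We have $A=\mu/\beta$, and (10) gives $B=A/(1-\mu)$. Hence $c_1=1/B>c_2$ and

$$c\theta=1-\mu\kappa/B=1-\zeta .$$

Theorem 1 and (12) now give $\mathcal M_{\max}=\mathcal M_*$.

*The hard process.* Put

$$p=1+\frac1{\mu r},\qquad q=\frac1\zeta-1,$$

and fix $N\ge2$. The profile begins with $T$ copies of $(1,0)$. It continues through stages $n=0,\dots,N-1$, each of which emits one pair:

- with probability $r^2$, emit $(1,\ pr^{-n})$ and go to the next stage, if there is one;
- with probability $1-r^2$, emit $(\kappa,\ -qr^{-n})$ and end the profile.

The weak samples draw the weight away from $\boldsymbol w_*=\boldsymbol 0$, and the strong sample then exposes the error.

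The lengths $T+1$ and $T+2$ both occur, so (5) defines an admissible process. The largest possible value $Y$ of $|y|$ does not depend on $T$. Given a filter of speed $\beta$, choose $T\ge1$ so that $\omega_j\le1/(1+Y)$ for all $j\ge T-1$.

*The cost of a stage.* Condition on the data before a block, and on its $\boldsymbol u$ and $\delta$. Let $\boldsymbol w$ be the weight vector in force when the sample of stage $n$ arrives, and put $\hat w_n=r^n\delta\,\boldsymbol u^T\boldsymbol w$. This vector is chosen before the outcome of stage $n$ is known. Given that the stage is reached, its expected squared error is therefore $r^{-2n}f(\hat w_n)$, where

$$f(w)=r^2(p-w)^2+(1-r^2)\kappa\,(q+w)^2 .$$

Stage $n$ is reached with probability $r^{2n}$. It thus contributes $f(\hat w_n)$ to the expected error energy and $f(0)$ to the expected noise energy.

Let

$$H=\frac{(1-r^2)\kappa}\zeta=\frac{1+r}{\mu(1-\mu)} .$$

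Direct substitution gives

$$f(1)=\frac1{\mu^2}+\frac H\zeta,\qquad f(0)=\frac{(1+\mu r)^2}{\mu^2}+\frac{H(1-\zeta)^2}\zeta,\qquad f'(1)=2\Big(H-\frac r\mu\Big)>0 .$$

Using (12), we find

$$(1-\zeta)f(1)-f(0)=\frac{1+\mu r}{\mu^2}\big[(1-\mu)+\mu(1+r)-(1+\mu r)\big]=0. \tag{13}$$

*The filter must follow the weak samples.* Let $\eta$ be the absolute value of the first error of the block. It equals $|\boldsymbol u^T\boldsymbol w|$ at that time. The samples of the block before stage $n$ form a run, and by the choice of $T$ the last term of (3) is at most $1+\eta$.

Put $D_{-1}=0$ and $D_j=pr^{-j}$ for $j\ge0$. This sequence increases, so (3) gives

$$r^{-n}\hat w_n\ge g_n-(1+\eta),\qquad g_n\triangleq D_{n-1}-\sum_{j=0}^{n-1}(1-\beta)^{n-j}(D_j-D_{j-1}).$$

Here $g_0=0$ and $g_{n+1}=(1-\beta)g_n+\beta D_n$. Since $1-\beta+\beta p=1/r$, the solution is $g_n=r^{-n}-(1-\beta)^n$. Hence

$$\hat w_n\ge1-r^n(2+\eta).$$

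As $f$ is convex and $f'(1)>0$, it follows that

$$f(\hat w_n)\ge f(1)-f'(1)\,r^n(2+\eta).$$

Let $G=f'(1)/(1-r)$. Counting the first sample and the $N$ stages, the expected error energy of the block is at least

$$\eta^2+Nf(1)-G(2+\eta)\ \ge\ Nf(1)-2G-G^2/4 .$$

The expected noise energy is $Nf(0)$, and $G$ does not depend on $N$ or $T$. Apply (6) and let $N\to\infty$. By (13),

$$1+\mathcal M_{\max}\ge\frac{f(1)}{f(0)}=\frac1{1-\zeta}.\qquad ♢$$

The following variations show that the result does not rest on special features of the construction.

**Remark 1 (iid input and a nonlinear plant).** For $M=1$, bound (11) already holds for iid regressors and a desired signal that is a deterministic, causal, finite-memory function of them.

Let the $x_k$ be iid and symmetric, with $x_k^2=1$ with probability $r^2$ and $x_k^2=\kappa$ otherwise. Start a block at time $k_0$ whenever $x_{k_0-1}^2=\kappa$ and the next $T$ samples have level 1. Take $\delta=\operatorname{sign}x_{k_0}$, and let the subsequent levels decide the stages. Put $y(k)=\delta d_kx_k$ inside blocks and $y(k)=0$ elsewhere.

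The blocks are disjoint, $w_*=0$, and $y(k)$ is a function of $x_{k-T-N},\dots,x_k$. The estimates per block are unchanged, and the probability of a start cancels from the ratio.

**Remark 2 (Tapped delay lines).** For $M\ge2$ and $\kappa\ge2$, the profiles can be realized in a delay line. Feed it impulses $\pm\sqrt{s_j}$ with independent fair signs, $M$ samples apart. Let $y$ equal $\delta d_j$ times the impulse at the instant it enters, and zero otherwise. To make the process aperiodic, begin each block with two extra unit impulses having $d=0$, spaced $M-1$ or $M$ apart at random.

Then $\|\boldsymbol x_k\|^2\in\{1,2,\kappa\}$, $R\propto I$ and $\boldsymbol w_*=\boldsymbol 0$. The zero-state response of the first NLMS tap is (9), so Theorem 1 remains exact for delay lines. Theorem 2 also remains exact, provided that (3) is required of the first tap from one impulse arrival to the next, for trains of spacing $M$. The tuned NLMS filter meets this requirement.

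**Remark 3 (A weaker notion of speed).** A single step response already forces the order $\beta\kappa$. Suppose that for each $Y$ there is a $T$ with the following property: on records with $|y|\le Y$, a level-1 run of at least $T$ samples with $d=0$, followed by $n$ samples with $d=\delta$, leaves $\delta\,\boldsymbol u^T\boldsymbol w\ge h>0$.

Use the profile with $T$ or $T+1$ copies of $(1,0)$, then $n$ copies of $(1,1)$, and then $(\kappa,-b)$, where $b=n/(\kappa h)$. Counting only the last error in (6) gives

$$\mathcal M_{\max}\ge\frac{\kappa(h+b)^2}{n+\kappa b^2}-1=\frac{\kappa h^2}n .$$

### 2.4. Filters that do not know the input level

The optimal constant $a_*$ refers to the absolute input power. One might hope to do without this knowledge by estimating the power from recent samples. Consider filters of the form

$$\boldsymbol w_0=\boldsymbol 0,\qquad\boldsymbol w_{k+1}=F_k\Big(\boldsymbol w_k;\ \big(\boldsymbol x_j,y(j),e(j)\big)_{\max(0,k-L)\le j\le k}\Big), \tag{14}$$

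with two properties.

- *Scale invariance:* $F_k$ is unchanged when all triples in the window are multiplied by the same positive constant.
- *Decoupled taps:* suppose that every regressor in the window lies on a coordinate axis, and that those on axis $i$, if any, satisfy $e(j)=0$ and $y(j)=\boldsymbol w_k^T\boldsymbol x_j$. Then tap $i$ is not changed.

Examples, all without regularization, are NLMS, LMS normalized by a moving average of $\|\boldsymbol x_j\|^2$, and affine projection of any order with the pseudo-inverse. Their step-sizes may depend on any scale-free statistic of the window.

**Theorem 3.** *Let $M\ge2$ and $L\ge1$. There are two admissible processes, depending only on $M$, $L$ and $\kappa$, such that every scale-invariant filter (14) with decoupled taps has*

$$\mathcal M\ge\mathcal M_0=\frac{(\kappa-1)^2}{4\kappa}$$

*on at least one of them. At each time $k$, one of them also gives $\|\mathrm E\,\boldsymbol w_k-\boldsymbol w_*\|\ge(\kappa-1)/(\kappa+1)$. The constant $\mathcal M_0$ cannot be increased.*

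**Proof:** Index the processes by $\tau=\pm1$, and let $\boldsymbol u_1,\dots,\boldsymbol u_M$ be the coordinate vectors. Each block draws a fair sign $\delta$. Its level is $s=\kappa$ if $\delta=\tau$, and $s=1$ otherwise. The block consists of $L$ or $L+1$ idle samples, with equal probability, then one active sample, and then $L$ idle samples.

- An idle sample has $y=0$ and $\boldsymbol x/\sqrt s$ uniform on $\pm\boldsymbol u_2,\dots,\pm\boldsymbol u_M$.
- The active sample is $(\boldsymbol x,y)=\pm\sqrt s\,(\boldsymbol u_1,\delta)$, with an independent fair sign.

By Lemma 1, both processes are admissible, with

$$\boldsymbol w_*=\tau\,\frac{\kappa-1}{\kappa+1}\,\boldsymbol u_1,\qquad\sigma_v^2\,\mathrm E\,\ell=\frac{2\kappa}{\kappa+1}.$$

Generate them from the same random choices. We claim that they produce identical weights, with taps $2,\dots,M$ equal to zero.

Assume this up to time $k$. Idle samples then have zero error, so decoupling keeps taps $2,\dots,M$ at zero. If the window contains no active sample, tap 1 is unchanged as well. Otherwise the window lies inside a single block. There the triples of the two processes differ by a common factor $\kappa^{\pm1/2}$, so the updates agree. This proves the claim. The bias bound follows, since the two Wiener filters are $2(\kappa-1)/(\kappa+1)$ apart.

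The value $\hat w$ of tap 1 does not change between the start of a block and its active sample, so it is independent of $\delta$. Averaged over $\tau$, the expected error energy of the block is

$$\frac{\kappa+1}2\,\mathrm E(\delta-\hat w)^2\ge\frac{\kappa+1}2 .$$

Apply the counting argument of Lemma 1 to the average of the two squared-error sequences. For at least one $\tau$, it gives $1+\mathcal M\ge(\kappa+1)^2/(4\kappa)$.

Finally, NLMS with $a=0$ belongs to the class, and by (7) its $\mathcal M_{\max}$ tends to $\mathcal M_0$ as $\mu\to0$. ♢

The regressors in this last construction do not have delay-line structure.

## 3. VERIFICATION

We check the formulas numerically for a dynamic range of 20 dB ($\kappa=100$) and speed $\beta=0.01$. The numbers are evaluations of the expressions above, not simulations. Equation (10) gives $\mu_*=0.6163$ and $a_*=60.63$.

| Filter | $\mathcal M_{\max}$ | Source |
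|---|---|---|
| NLMS, $\mu=0.01$, $a=0$ | 24.76 | Theorem 1 |
| Any filter covered by Theorem 3, at any speed | $\ge24.50$ | Theorem 3 |
| NLMS, $\mu=1$, $a=99$ | 0.784 | Theorem 1 |
| NLMS, $\mu=\mu_*$, $a=a_*$ | 0.6225 | Theorem 1 |
| Any filter of speed 0.01 | $\ge0.6225$ | Theorem 2 |

All three NLMS filters have normalized step 0.01 at the weakest input level. The optimal tuning lowers the worst-case misadjustment by a factor of about 40 relative to $a=0$.

For the hard process, $r^2=0.9678$, $p=2.649$ and $q=1.606$. These give $f(1)=24.497$ and $f(0)=15.098$. Their ratio, 1.6225, agrees with the value $1/(c\theta)$ obtained from the energy identity.

## 4. CONCLUSION

For filters with two or more decoupled taps, no scale-invariant processing of a finite window removes the bias found in [5]. In this class, slow NLMS with $a=0$ already approaches the best worst-case misadjustment.

When the range $1\le\|\boldsymbol x_k\|^2\le\kappa$ is known, the loss can be made proportional to the tracking speed. For $0<\beta<1-1/\kappa$, its minimum over all filters of speed $\beta$ is exactly (11), and the NLMS recursion itself attains it. As $\beta\to0$, the optimal tuning satisfies $\mu_*\sim\sqrt{\beta(\kappa-1)}$ and $a_*\sim\sqrt{(\kappa-1)/\beta}$, so it raises the regularization constant as it lowers the step-size.

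We have not determined the minimax value for $\beta\ge1-1/\kappa$, under a prescribed mixing rate, or for predictors whose weights may depend on the current regressor.
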